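# A Short Proof of Optimal Post-processing for Hierarchical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Dawson et al. that two passes over an arbitrary tree of noisy counts yield the best linear unbiased estimate of every count, along with its exact variance. We derive the theorem from one identity: the covariance of the output with *any* linear unbiased estimator of the same count equals the variance that the algorithm reports. The identity is proved by adding up the coefficients of that estimator along paths in the tree. The proof uses no matrices, least squares problem, or Gauss–Markov theorem.

**Keywords:** hierarchical aggregation, differential privacy, post-processing, best linear unbiased estimator

## 1. Introduction

Private counts are often released at several nested resolutions. Ad conversions, for instance, may be counted per campaign, then per location within each campaign, and then per day within each location. The counts form a tree, and each receives independent noise. Since a parent's true count is the total of its children's, measurements at one node help to estimate the others.

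Dawson et al. [1] gave a linear-time algorithm that exploits this redundancy. They proved it optimal among linear unbiased estimators, for every tree and every choice of noise variances. In this note, we give a simpler proof of their theorem in full. Our starting point is a competing estimator: unbiasedness forces its coefficients to sum to $0$ or $1$ along each root-to-leaf path. Its covariance with the algorithm's output can be read off from these sums, and this settles optimality and the variance formula together.

Section 2 fixes notation, and Section 3 describes the estimation problem. Section 4 discusses earlier proofs and states the algorithm, the theorem, and our lemma. Section 5 concludes, and Appendix A contains the complete proofs.

## 2. Preliminaries

Let $T$ be a finite tree with root $r$, with no restriction on degrees or leaf depths. We write $\mathrm{child}(w)$ for the children of a node $w$, and $\mathrm{sib}(w)$ for the other children of its parent. The subtree rooted at $w$ is $T_w$, and $\mathrm{anc}(w)$ is the path from $r$ to $w$. Both contain $w$.

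From probability we use only the linearity of expectation, the bilinearity of covariance, and the non-negativity of variance.

## 3. Estimation Problem

### 3.1 Hierarchical Counts

Each leaf holds an unknown non-negative integer count, and $c_w$ denotes the total over the leaves of $T_w$. Thus, for every internal node $w$,

$$c_w=\sum_{u\in\mathrm{child}(w)}c_u. \tag{1}$$

We observe $(x_w)_{w\in T}$, where $x_w$ has mean $c_w$ and known variance $\mathsf{var}_w\in(0,\infty)$. The observations are independent in [1]; we only need them to be pairwise uncorrelated.

### 3.2 Estimators and Error Measure

**Definition 1 (BLUE).** A *linear unbiased estimator* of $c_v$ is a sum $Y=\sum_{w\in T}a_wx_w$, with fixed real coefficients, such that $\mathbb E\,Y=c_v$ for every choice of leaf counts. One of minimum variance is a *best linear unbiased estimator (BLUE)*.

Allowing a constant term would change nothing, since the all-zero counts force it to vanish.

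**Definition 2 (Relative Error, as in [1]).** For a threshold $\tau>0$, let

$$\mathrm{RMSRE}_\tau(c_v,Y)=\frac{\sqrt{\mathbb E\,(Y-c_v)^2}}{\max(\tau,c_v)}.$$

## 4. Post-processing Algorithm and Its Optimality

Hay et al. [2] and Cormode et al. [3] showed how to compute the BLUE in linear time on regular trees, and Honaker [4] studied the combination of overlapping estimates in binary trees. For general trees, we know of two styles of proof.

The first is that of Dawson et al. [1]. They show that the output is consistent and satisfies the normal equations of weighted least squares, using an induction that compares runs on $T$ and on a pruned tree. They then invoke the Gauss–Markov theorem, and justify the reported variances by a separate independence argument.

The second appears in the vector-valued generalizations of Cumings-Menon and Zhuravlev [5] and Ghazi et al. [6]. It treats each intermediate estimate as the optimum of a regression problem on part of the tree, and shows that optimality persists as the parts are merged. Viewing the algorithm as Gaussian message passing [7] leads to an argument of the same kind.

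We analyze the algorithm of [1] unchanged. It operates on pairs $(z;\sigma)$, where $z$ is an estimate and $\sigma>0$ is a number. Its inverse-variance averaging step, which we write as $(z;\sigma)=(z_1;\sigma_1)\oplus(z_2;\sigma_2)$, is defined by

$$\frac1\sigma=\frac1{\sigma_1}+\frac1{\sigma_2},\qquad \frac z\sigma=\frac{z_1}{\sigma_1}+\frac{z_2}{\sigma_2}. \tag{2}$$

Ordinary sums of pairs are taken coordinatewise.

---

**Algorithm 1** (TreePostProcessing [1])

*Bottom-up pass.* At each leaf $w$, set $(z^\Uparrow_w;\mathsf{var}^\Uparrow_w)=(x_w;\mathsf{var}_w)$. At each internal node $w$, children first, set

$$
\begin{aligned}
(z^\uparrow_w;\mathsf{var}^\uparrow_w)&=\sum_{u\in\mathrm{child}(w)}(z^\Uparrow_u;\mathsf{var}^\Uparrow_u),\\
(z^\Uparrow_w;\mathsf{var}^\Uparrow_w)&=(x_w;\mathsf{var}_w)\oplus(z^\uparrow_w;\mathsf{var}^\uparrow_w).
\end{aligned}
$$

*Top-down pass.* Set $(z^\Downarrow_r;\mathsf{var}^\Downarrow_r)=(x_r;\mathsf{var}_r)$ and $(\widehat x_r;\widehat{\mathsf{var}}_r)=(z^\Uparrow_r;\mathsf{var}^\Uparrow_r)$. At each $w\ne r$ with parent $p$, parents first, set

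$$
\begin{aligned}
(z^\downarrow_w;\mathsf{var}^\downarrow_w)&=(z^\Downarrow_p;\mathsf{var}^\Downarrow_p)+\sum_{u\in\mathrm{sib}(w)}(-z^\Uparrow_u;\mathsf{var}^\Uparrow_u),\\
(z^\Downarrow_w;\mathsf{var}^\Downarrow_w)&=(x_w;\mathsf{var}_w)\oplus(z^\downarrow_w;\mathsf{var}^\downarrow_w),\\
(\widehat x_w;\widehat{\mathsf{var}}_w)&=(z^\Uparrow_w;\mathsf{var}^\Uparrow_w)\oplus(z^\downarrow_w;\mathsf{var}^\downarrow_w).
\end{aligned}
$$

*Output* $(\widehat x_w;\widehat{\mathsf{var}}_w)_{w\in T}$.

---

**Theorem 3 (Optimality; [1, Theorem 8]).** *At each node $v$, the output $\widehat x_v$ is the unique BLUE of $c_v$, and $\mathrm{Var}(\widehat x_v)=\widehat{\mathsf{var}}_v$. Consequently, no linear unbiased estimator of $c_v$ has smaller $\mathrm{RMSRE}_\tau$.*

To prove this, fix $v$ and any linear unbiased estimator $Y=\sum_w a_wx_w$ of $c_v$. Define the *score* of a pair $(z;\sigma)$, and the total coefficient strictly above a node $w$, by

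$$S(z)=\frac{\mathrm{Cov}(z,Y)}{\sigma},\qquad b_w=\sum_{u\in\mathrm{anc}(w)\setminus\{w\}}a_u.$$

Here $\sigma$ is just the number that the algorithm pairs with $z$; we do not assume that it is the variance of $z$. The theorem will follow from $S(\widehat x_v)=1$, and the next lemma supplies the two parts of this score.

**Lemma 4.** *The scores satisfy the following.*

- *(Bottom-Up Scores) $S(z^\Uparrow_w)=1-b_w$ if $T_w\subseteq T_v$, and $S(z^\Uparrow_w)=-b_w$ if $T_w\cap T_v=\emptyset$.*
- *(Top-Down Scores) For $w\in\mathrm{anc}(v)$, we have $S(z^\Downarrow_w)=b_w+a_w$, and $S(z^\downarrow_w)=b_w$ if $w\neq r$.*

The lemma holds because $\oplus$ adds scores, while summation preserves a common score. Unlike the first style of proof, this needs no consistency property, normal equations, or second run of the algorithm. Unlike the second, it needs no subproblems, and it never establishes the optimality, independence, or variance of an intermediate estimate. The details are in Appendix A.

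Two ingredients are classical. Certifying minimum variance through covariances with competing estimators goes back at least to Lehmann and Scheffé [8] (see also Rao [9]), and underlies the usual proof of the Gauss–Markov theorem. We reprove the one line of it that we need. The two rules for scores are the series and parallel laws for circuits, with $\sigma$ as conductance and the score as voltage; see Barooah and Hespanha [10] for an electrical view of the BLUE. Our contribution is to use them to evaluate the algorithm directly against an arbitrary competitor.

## 5. Conclusion and Future Directions

We obtained both the optimality of tree post-processing and its variance formula from the identity $\mathrm{Cov}(\widehat x_v,Y)=\widehat{\mathsf{var}}_v$. We worked in the setting of [1], with one count per node. It would be interesting to find an equally short treatment of the additional equality constraints in [6], which make covariance matrices singular and enlarge the class of unbiased competitors.

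## A. Proof of Optimality

We prove Lemma 4 and then Theorem 3. Bilinearity of covariance gives three rules.

- **(R1)** $S(x_w)=a_w$, because the observations are uncorrelated and so $\mathrm{Cov}(x_w,Y)=a_w\mathsf{var}_w$.
- **(R2)** The score of $(z_1;\sigma_1)\oplus(z_2;\sigma_2)$ is $S(z_1)+S(z_2)$, by the second equation in (2).
- **(R3)** A sum of pairs $(z_i;\sigma_i)$ that all have score $s$ has score $s$, because $\mathrm{Cov}(\sum_i z_i,Y)=s\sum_i\sigma_i$.

Note also that $b_r=0$, and that $b_u=b_w+a_w$ for every child $u$ of $w$.

*Proof of Lemma 4.*

**(Bottom-Up Scores)** Let $t=1$ if $T_w\subseteq T_v$, and $t=0$ if $T_w\cap T_v=\emptyset$. The children of $w$ fall in the same case as $w$. We show $S(z^\Uparrow_w)=t-b_w$ by induction from the leaves.

If $w$ is a leaf, consider the counts that are $1$ at $w$ and $0$ at all other leaves. For these, $\mathbb E\,Y=c_v$ reads $b_w+a_w=t$. Hence $S(z^\Uparrow_w)=a_w=t-b_w$ by (R1).

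If $w$ is internal, each child $u$ has $S(z^\Uparrow_u)=t-b_w-a_w$ by induction. By (R3), $z^\uparrow_w$ has this score too. By (R1) and (R2), combining it with $x_w$ adds $a_w$, giving $t-b_w$.

**(Top-Down Scores)** We use induction along the path from $r$ to $v$. At the root, $S(z^\Downarrow_r)=a_r=b_r+a_r$.

Let $w\ne r$ lie on the path and have parent $p$. By induction, $S(z^\Downarrow_p)=b_p+a_p=b_w$. Each sibling $u$ of $w$ has $T_u\cap T_v=\emptyset$, so by the first part, $(-z^\Uparrow_u;\mathsf{var}^\Uparrow_u)$ has score $b_u=b_w$. Hence $S(z^\downarrow_w)=b_w$ by (R3), and $S(z^\Downarrow_w)=b_w+a_w$ by (R1) and (R2). ∎

*Proof of Theorem 3.* By induction on the order of computation, every estimate with subscript $w$ is a linear unbiased estimator of $c_w$. Indeed, the two summation steps have the correct mean by (1), and $\oplus$ takes a fixed convex combination of two estimates of the same count. In particular, $\widehat x_v$ is a linear unbiased estimator of $c_v$.

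Let $Y$ be any such estimator. If $v\ne r$, Lemma 4 and (R2) give $S(\widehat x_v)=(1-b_v)+b_v=1$. If $v=r$, the lemma gives $S(\widehat x_r)=1-b_r=1$. In both cases,

$$\mathrm{Cov}(\widehat x_v,Y)=\widehat{\mathsf{var}}_v. \tag{3}$$

Taking $Y=\widehat x_v$ shows that $\mathrm{Var}(\widehat x_v)=\widehat{\mathsf{var}}_v$. For general $Y$, it then follows that

$$0\le \mathrm{Var}(Y-\widehat x_v)=\mathrm{Var}(Y)-2\,\widehat{\mathsf{var}}_v+\widehat{\mathsf{var}}_v=\mathrm{Var}(Y)-\mathrm{Var}(\widehat x_v).$$

Since $\mathrm{Var}(\sum_w d_wx_w)=\sum_w d_w^2\,\mathsf{var}_w$, equality holds only if $Y$ and $\widehat x_v$ have the same coefficients. Thus $\widehat x_v$ is the unique BLUE.

Finally, an unbiased $Y$ has $\mathrm{RMSRE}_\tau(c_v,Y)=\sqrt{\mathrm{Var}(Y)}/\max(\tau,c_v)$, so $\widehat x_v$ minimizes this error as well. ∎
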